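# Degrees of Freedom of Hierarchical Semi-Online MIMO Cooperation: Linear Schemes with Long Slots and Many APs, and Arbitrary Codes with Short Slots

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $C$ access points (APs), with $m$ antennas each, that share all messages and jointly serve $K$ single-antenna users. Each AP knows its own current channel exactly, but learns the channels of the other APs at least one slot late. The channel is constant over a slot of $L$ symbols, is Gauss-Markov across slots, and is known to the users. We ask how many of the $K$ degrees of freedom (DoF) of ideal cooperation survive. For linear schemes, we show that the supremum of the sum DoF over $C$ and $L$ lies between $\frac{2mK}{2m+1}$ and $\frac{2mK+m+1}{2m+1}$. These bounds differ by at most $2/3$ for all $K$ and $m$. The achieving scheme uses $C$ and $L$ exponential in $mK$. For arbitrary codes and any $C$, we prove that the sum DoF is at most $(1+o(1))K/\ln\frac{K}{mL}$ as $\frac{K}{mL}\to\infty$. When $mL=K^{o(1)}$ and $mC\ge K$, the sum DoF is therefore $(1+o(1))K/\ln K$, which delayed channel knowledge alone attains. Finally, for finite $C\ge2$ and $L$, all $K$ DoF are attainable if and only if $K\le m+1$.**

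***Index Terms*—Cooperative MIMO, degrees of freedom, local CSI, delayed CSI, interference alignment.**

## I. Introduction

Cooperative transmission lets distributed access points (APs) act as one multiple-input multiple-output (MIMO) array. Suppose the APs have at least $K$ antennas in total and all hold the current channel state information (CSI) of the whole network. Zero forcing then serves $K$ users without interference, so the network has $K$ degrees of freedom (DoF). The CSI of other APs, however, travels over a backhaul and is stale on arrival.

Wang, Dong, Liang, Boudreau, and Abou-Zeid [1] formulated the resulting *hierarchical semi-online* setting. Each AP has timely local CSI, while a central controller (CC) supplies delayed global information. Their algorithm tracks an ideal cooperative precoder, with regret bounded by the accumulated drift of that precoder and the accumulated gradient error. Under stationary fading, these quantities generally grow linearly in time. This leaves open the question behind the architecture: *how much of the gain of ideal cooperation can timely local CSI and delayed global CSI recover?*

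Using the delayed CSI only, the scheme of Maddah-Ali and Tse [2] achieves about $K/\ln K$ DoF, a vanishing fraction of $K$. For APs with a fixed number $m$ of antennas, we know of no published scheme with faster growth. We also know of no published upper bound below $K$ when the network has at least $K$ antennas.

Both directions are difficult. An AP can steer nulls toward only $m-1$ users, and it does not know what interference the other APs are currently causing. On the other hand, every current channel coefficient is known to some AP. The usual converse arguments, which need inputs that are independent of the current channel given the past, therefore fail.

We study the problem with exact local CSI, full CSI at the users, and a temporal correlation that stays fixed below one as the power grows. The main contributions are as follows:

- We give a linear scheme whose sum DoF approaches $\frac{2m}{2m+1}K$ for every backhaul delay. Even single-antenna APs thus recover nearly two thirds of the ideal gain, for any number of users. The number of APs and the slot length that the scheme uses are exponential in $mK$.
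- We prove that no linear scheme exceeds $\frac{2m}{2m+1}K$ by more than $\frac{m+1}{2m+1}\le\frac23$. The bound holds for any number of APs and any slot length. It allows coding across slots and arbitrary measurable dependence on the available CSI.
- For arbitrary codes and slots of $L$ symbols, we prove a converse that does not depend on the number of APs. It shows that a constant fraction of the ideal gain requires $mL=\Omega(K)$. If $mL=K^{o(1)}$ and the network has at least $K$ antennas, timely local CSI does not improve even the leading constant of $K/\ln K$.
- For arbitrary codes, we show that a finite network with at least two APs attains all $K$ DoF exactly when $K\le m+1$.

*Organization:* Section II reviews related work, and Section III gives the model. Section IV presents the scheme. Sections V and VI prove the converses for linear schemes and arbitrary codes, respectively. Section VII concludes.

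*Notations:* We write $[j]=\{1,\dots,j\}$ and $\eta_j=\sum_{i=1}^j1/i$. The Frobenius norm is $\|\cdot\|$, the positive semidefinite order is $\preceq$, and $\mathbf A_{[j]}$ consists of the first $j$ rows of $\mathbf A$. The subscript $1{:}t$ collects slots $1$ to $t$. Dimensions are real unless written $\dim_{\mathbb C}$. Information is in nats, and $h(\cdot)$ is differential entropy.

## II. Related Work

### A. Cooperative Precoding with Backhaul Delay

Besides the online approach of [1], Miretti and Stańczak [3] solved a team minimum mean-square error precoding problem with timely local and delayed global CSI. Yi, de Kerret, and Gesbert [4] found the DoF of a two-cell network in which each transmitter learns the whole channel vector of its own user first. In [5], each transmitter holds its own noisy estimate of the whole channel matrix. In our model, as in [1], an AP has timely knowledge only of the links that leave it.

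### B. Interference Alignment with Local CSI

With local CSI, Lee, Tandon, and Heath [6] approach two DoF in X channels with two receivers. Ying *et al.* [7] approach $m+1$ DoF with $m$-antenna transmitters and $m+1$ receivers. Our scheme borrows monomial precoding from Cadambe and Jafar [8], where it requires global CSI. Separate treatment of real and imaginary parts comes from [9], and broadcasting a delayed signal that helps many users comes from [2]. Here the monomials involve local coefficients only, and a single delayed signal removes the interference at all users.

### C. Converse Techniques

Slot-by-slot rank increments were used for delayed CSI in [10]. The fact about constant-rank families of matrices in Appendix A is classical; see, e.g., [11]. The chain of enhanced receivers in Section VI follows [2]. Bounding the probability that two codewords look alike at a receiver is the idea behind the aligned image sets of Davoodi and Jafar [12]. Lemma 2 gives such a bound when the codewords depend on the current channel.

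## III. System Model and Problem Formulation

### A. Cooperative MIMO Network Model

There are $C$ APs with $m$ antennas each, so $N=mC$ antennas in total, and $K$ single-antenna users. A slot has $L$ symbols. In slot $t$,

$$\mathbf Y_t=\sum_{c=1}^C\mathbf H_t^c\mathbf X_t^c+\mathbf Z_t=\mathbf H_t\mathbf X_t+\mathbf Z_t.\tag{1}$$

Here $\mathbf X_t^c\in\mathbb C^{m\times L}$ is the input of AP $c$, and $\mathbf H_t^c\in\mathbb C^{K\times m}$ is its local channel, with rows $\mathbf h_{k,t}^c$. The noise entries are i.i.d. $\mathcal{CN}(0,1)$. User $k$ receives row $k$ of $\mathbf Y_t$, denoted by $\mathbf y_{k,t}$.

As in the simulations of [1], the links are independent stationary Gauss-Markov processes:

$$\mathbf h_{k,t}^c=\rho\,\mathbf h_{k,t-1}^c+\mathbf w_{k,t}^c,\qquad\mathbf w_{k,t}^c\sim\mathcal{CN}\big(\mathbf 0,(1-\rho^2)\sigma_{c,k}^2\mathbf I\big).$$

The parameters $\rho\in[0,1)$ and $\sigma_{c,k}>0$ are arbitrary but fixed.

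### B. Codes and Linear Schemes with Hierarchical CSI

Let $W=(W_1,\dots,W_K)$ be independent uniform messages, and let $\tau\ge1$ be the round-trip backhaul delay. In a code over $T$ slots, $\mathbf X_t^c$ is a measurable function of $W$ and

$$(\mathbf H_{1:t}^c,\ \mathbf H_{1:t-\tau}),\tag{2}$$

subject to $\sum_t\mathbb E\|\mathbf X_t^c\|^2\le TLP$. User $k$ decodes $W_k$ from $\mathbf y_{k,1:T}$ and $\mathcal H\triangleq\mathbf H_{1:T}$. Rates $R_k$ are measured per symbol. With $R_\Sigma(P)$ denoting the sum capacity, we define

$$\mathrm{DoF}\triangleq\limsup_{P\to\infty}\frac{R_\Sigma(P)}{\ln P}.$$

In a *linear scheme*, the data form a vector $\omega$ in a finite-dimensional real space $\Omega=\bigoplus_k\Omega_k$, where $\Omega_k$ holds the symbols of user $k$. AP $c$ sends $V_t^c\omega$, where the real-linear map $V_t^c:\Omega\to\mathbb C^{m\times L}$ is a measurable function of (2). This class includes the precoders of [1].

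Let $G_{k,t}=\sum_c\mathbf h_{k,t}^cV_t^c$, $G_k=(G_{k,1},\dots,G_{k,T})$, and $\Omega_{-k}=\bigoplus_{l\ne k}\Omega_l$. Let $\pi_k$ be the projection onto $\Omega_k$. Without noise, user $k$ can recover exactly

$$r_k\triangleq\dim\Omega_k-\dim\pi_k(\ker G_k)=\dim G_k\Omega-\dim G_k\Omega_{-k}\tag{3}$$

independent combinations of its own symbols. We define $\mathrm{DoF}_{\rm lin}$ as the supremum of $\mathbb E\{\sum_kr_k\}/(2LT)$ over all $T$ and all linear schemes.

## IV. Local Monomial Precoding with a Delayed Common Signal

Fix an even integer $n\ge2$, and set

$$b=2m,\qquad C_0=b\,n^{b(K-1)},\qquad L_0=\tfrac{b+1}{2}\,n^{bK}.$$

We describe the scheme for $C_0$ APs and slots of length $L_0$, omitting the slot index.

### A. AP's Algorithm

Let $g_{k,1}^c,\dots,g_{k,b}^c$ be the real and imaginary parts of the entries of $\mathbf h_k^c$. Let $\mathcal B=\{0,\dots,n-1\}^b$ and $\mathcal B^\circ=\{0,\dots,n-2\}^b$. In each slot, AP $c$ takes new real symbols $u_l^c(\beta)$, $\beta\in\mathcal B^\circ$, for every user $l$. We set $u_l^c(\beta)=0$ outside $\mathcal B^\circ$.

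For each $\alpha=(\alpha_1,\dots,\alpha_K)\in\mathcal B^K$, AP $c$ uses its local CSI to compute

$$x^c(\alpha)=\sum_{l=1}^K\phi_l^c(\alpha)\,u_l^c(\alpha_l),\qquad\phi_l^c(\alpha)\triangleq\prod_{k\ne l}\prod_{i=1}^b(g_{k,i}^c)^{\alpha_{k,i}}.\tag{4}$$

Each $\alpha$ is assigned $m$ symbol times. In the $a$th of these, every AP sends $x^c(\alpha)$ from its $a$th antenna only. Since $x^c(\alpha)$ is real, the real and imaginary parts of the received samples give user $k$ noisy versions of

$$y_{k,i}(\alpha)=\sum_cg_{k,i}^c\,x^c(\alpha),\qquad i\in[b].\tag{5}$$

This takes $mn^{bK}$ symbol times.

### B. CC's Algorithm

The CC forms the common signal

$$s(\alpha)=\sum_cx^c(\alpha),\qquad\alpha\in\mathcal B^K.\tag{6}$$

By (2), this signal is available to AP 1 after $\tau$ slots. AP 1 then broadcasts it from one antenna, two real values per symbol, in the remaining $n^{bK}/2$ symbol times of that later slot. The other APs are silent during the broadcast.

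### C. Discussion on Interference Cancellation

Let $e_i$ be the $i$th unit vector in $\mathbb Z^b$, and let $\alpha+e_{k,i}$ denote $\alpha$ with $\alpha_k$ replaced by $\alpha_k+e_i$. This shift multiplies every term of (4) with $l\ne k$ by $g_{k,i}^c$, exactly as the channel does in (5). It leaves $\phi_k^c$ unchanged. Hence, whenever $\alpha_k\in\mathcal B^\circ$,

$$y_{k,i}(\alpha)-s(\alpha+e_{k,i})=\sum_c\phi_k^c(\alpha)\big[g_{k,i}^c\,u_k^c(\alpha_k)-u_k^c(\alpha_k+e_i)\big].\tag{7}$$

The symbols of all other users have disappeared. Each user reads the same common signal with its own shifts, so the fraction of time spent on that signal does not grow with $K$.

### D. Performance Analysis

**Theorem 1.** For every even $n\ge2$, $C\ge C_0$, $L\ge L_0$, and $\tau\ge1$,

$$\min\{\mathrm{DoF},\mathrm{DoF}_{\rm lin}\}\ge\frac{2mK}{2m+1}\Big(1-\frac1n\Big)^{2m}\frac{L_0}{L}\Big\lfloor\frac L{L_0}\Big\rfloor.\tag{8}$$

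*Proof:* We may silence the extra APs and run the scheme $\lfloor L/L_0\rfloor$ times per slot. It thus suffices to take $C=C_0$ and $L=L_0$.

Let $\mathbf M_k$ be the $C_0\times C_0$ matrix with entries $g_{k,i}^c\phi_k^c(\alpha)$. Its columns are indexed by $c$, and its rows by $i$ and $(\alpha_l)_{l\ne k}$. Different rows correspond to different monomials, and different columns use disjoint sets of variables. The terms in the expansion of $\det\mathbf M_k$ are therefore distinct monomials. So $\det\mathbf M_k$ is a nonzero polynomial, and $\mathbf M_k$ is invertible almost surely.

User $k$ processes $\beta\in\mathcal B^\circ$ in decreasing order of the coordinate sum. When it reaches $\beta$, each $u_k^c(\beta+e_i)$ is zero or already known. The equations (7) with $\alpha_k=\beta$ then give $\mathbf M_k\big(u_k^c(\beta)\big)_{c\in[C_0]}$, and hence these symbols. Each user thus recovers

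$$C_0(n-1)^b=2L_0\,\frac{b}{b+1}\Big(1-\frac1n\Big)^b$$

real symbols per slot, except in the last $\tau$ slots. Letting $T\to\infty$ proves (8) for $\mathrm{DoF}_{\rm lin}$.

The monomials have finite second moments. Gaussian symbols of variance $\epsilon P$ therefore meet the power constraint for some $\epsilon>0$ independent of $P$. The decoder above returns the symbols plus Gaussian noise, whose covariance given $\mathcal H$ is almost surely finite and independent of $P$. By Fatou's lemma, the ergodic mutual information is at least $(\frac12-o(1))\ln P$ per real symbol. It is achievable by coding over the ergodic channel, whose state the user knows. ∎

**Remark 1.** Most of this gain needs no exchange of CSI. Omit (6), and place the data on $e_b+\mathcal B^\circ$ instead of $\mathcal B^\circ$. For $i<b$ and $\alpha_k=\beta\in\mathcal B^\circ$,

$$y_{k,i}(\alpha+e_{k,b})-y_{k,b}(\alpha+e_{k,i})=\sum_c\phi_k^c(\alpha)\big[g_{k,i}^cu_k^c(\beta+e_b)-g_{k,b}^cu_k^c(\beta+e_i)\big].$$

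With $(b-1)n^{b(K-1)}$ APs, the same determinant argument allows decoding in increasing order of the last coordinate of $\beta$. For $L=mn^{bK}$, this gives $\frac{2m-1}{2m}(1-\frac1n)^{2m}K$ DoF.

## V. Converse for Linear Schemes

Fix a linear scheme. Set $\mathcal K_{k,0}=\Omega_{-k}$, and define

$$\mathcal I_{k,t}=G_{k,t}\mathcal K_{k,t-1},\qquad\mathcal K_{k,t}=\mathcal K_{k,t-1}\cap\ker G_{k,t}.$$

The real subspace $\mathcal I_{k,t}\subseteq\mathbb C^{1\times L}$ is the new interference at user $k$ in slot $t$. By rank-nullity and (3),

$$\sum_{t=1}^T\dim\mathcal I_{k,t}=\dim G_k\Omega_{-k}\le2LT-r_k.\tag{9}$$

No other AP can react to a change in $\mathbf H_t^c$ during slot $t$. So AP $c$ must be able to preserve the alignment by itself. The next lemma states this to first order, without assuming that the precoders are differentiable.

**Lemma 1.** Almost surely, for all $t$, $c$, and $\dot{\mathbf h}_1,\dots,\dot{\mathbf h}_K\in\mathbb C^{1\times m}$, there is a real-linear map $\dot V:\Omega\to\mathbb C^{m\times L}$ such that

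$$\dot{\mathbf h}_kV_t^c\omega+\mathbf h_{k,t}^c\dot V\omega\in\mathcal I_{k,t}\quad\text{for all }k\text{ and all }\omega\in\mathcal K_{k,t}.\tag{10}$$

*Proof:* See Appendix A.

**Theorem 2.** For all $C$, $L$, $T$, and $\tau\ge1$, every linear scheme satisfies, almost surely,

$$\frac1{2LT}\sum_{k=1}^Kr_k\le\frac{2mK+m+1}{2m+1}.\tag{11}$$

*Proof:* If $K\le m+1$, the right-hand side is at least $K$, and there is nothing to prove. Let $K\ge m+2$. We work on the almost sure event that Lemma 1 holds and any $m$ rows of any $\mathbf H_t^c$ are linearly independent.

Let $\mathcal N_0=\Omega$ and $\mathcal N_l=\bigcap_{k\le l}\mathcal K_{k,T}$, so that $\mathcal N_K=\{0\}$. By (3),

$$\begin{aligned}\dim\mathcal N_{l-1}-\dim\mathcal N_l&=\dim G_l\mathcal N_{l-1}+\dim\pi_l(\mathcal N_{l-1}\cap\ker G_l)\\&\le\dim G_l\mathcal N_{l-1}+\dim\Omega_l-r_l.\end{aligned}$$

Summing over $l$ gives $\sum_kr_k\le\sum_l\dim G_l\mathcal N_{l-1}$. We bound each of the first $m+1$ terms by $2LT$ and obtain

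$$\sum_kr_k\le2LT(m+1)+\sum_{t=1}^T\sum_{l=m+1}^{K-1}\dim G_{l+1,t}\mathcal N_l.\tag{12}$$

Fix $t$. For $l\ge m$, define the complex subspaces

$$\mathcal A_l=\operatorname{span}_{\mathbb C}\bigcup_{k=l-m+1}^l\mathcal I_{k,t},\qquad\mathcal J_l=\bigcap_{i=m}^l\mathcal A_i.$$

We claim that, for $m+1\le l\le K-1$,

$$G_{l+1,t}\mathcal N_l\subseteq\mathcal A_l+\mathcal J_{l-1}.\tag{13}$$

Fix $\omega\in\mathcal N_l$, an AP $c$, and an antenna $a$. Apply Lemma 1 with $\dot{\mathbf h}_l$ equal to the $a$th unit vector and $\dot{\mathbf h}_k=\mathbf 0$ for $k\ne l$.

For $k<l$, (10) gives $\mathbf h_{k,t}^c\dot V\omega\in\mathcal I_{k,t}$. For each $i\in\{m,\dots,l-1\}$, we invert the matrix formed by rows $i-m+1,\dots,i$ of $\mathbf H_t^c$ and find that every row of $\dot V\omega$ lies in $\mathcal A_i$. Thus every row of $\dot V\omega$ lies in $\mathcal J_{l-1}$.

For $k=l$, (10) now shows that row $a$ of $V_t^c\omega$ lies in $\mathcal A_l+\mathcal J_{l-1}$. This complex subspace depends on neither $c$ nor $a$. Since $G_{l+1,t}\omega$ is a complex combination of such rows, (13) follows.

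Because $\mathcal A_l\cap\mathcal J_{l-1}=\mathcal J_l$ and $\mathcal J_m=\mathcal A_m$, the dimensions telescope:

$$\begin{aligned}\sum_{l=m+1}^{K-1}\dim G_{l+1,t}\mathcal N_l&\le2\sum_{l=m+1}^{K-1}\big(\dim_{\mathbb C}\mathcal A_l+\dim_{\mathbb C}\mathcal J_{l-1}-\dim_{\mathbb C}\mathcal J_l\big)\\&\le2\sum_{l=m}^{K-1}\dim_{\mathbb C}\mathcal A_l\overset{(a)}{\le}2m\sum_{k=1}^K\dim\mathcal I_{k,t},\end{aligned}$$

where (a) holds because each $\mathcal I_{k,t}$ enters at most $m$ of the spaces $\mathcal A_l$. Substituting into (12) and using (9), we have

$$\sum_kr_k\le2LT(m+1)+2m\Big(2LTK-\sum_kr_k\Big),$$

which is (11). ∎

Letting $n\to\infty$ in Theorem 1, we obtain the following.

**Corollary 1.** For all $K$, $m$, and $\tau\ge1$,

$$\frac{2mK}{2m+1}\le\sup_{C,L}\mathrm{DoF}_{\rm lin}\le\frac{2mK}{2m+1}+\frac{m+1}{2m+1}.$$

**Remark 2.** By Remark 1, the delayed global CSI contributes at most $\frac{K}{2m(2m+1)}+\frac23$ to this supremum. With long slots and many APs, timely local CSI is thus the decisive resource. The next section shows that it adds very little when slots are short.

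## VI. Converses for Arbitrary Codes

In this section, the constants in $\mathcal O(\cdot)$ may depend on the network, but not on $P$, $T$, or the code.

### A. Short Slots

The two lemmas below concern one slot. In both, $\mathbf H=[\mathbf H^1,\dots,\mathbf H^C]$ has independent entries with finite variances and with densities bounded by $f$. We set $\nu=mL^2+1$, and $\kappa_1,\kappa_2$ are finite constants that depend only on $K,C,m,L,f$.

The first lemma says that a locally chosen signal of large volume is unlikely to be invisible to $j$ users. The exponent $\nu$, which pays for the local adaptation, does not depend on $C$.

**Lemma 2.** Let $\mathbf D\in\mathbb C^{N\times L}$ stack the matrices $\mathbf D^c\in\mathbb C^{m\times L}$, where $\mathbf D^c$ is any measurable function of $\mathbf H^c$. Then, for $j\in[K]$,

$$\mathbb E\left\{\frac{\det(\mathbf I+\mathbf D^H\mathbf D)^j}{(1+\|\mathbf D\|^2)^\nu}\,e^{-\|\mathbf H_{[j]}\mathbf D\|^2-\|\mathbf H_{[j]}\|^2}\right\}\le\kappa_1.\tag{14}$$

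*Proof:* See Appendix B.

The second lemma shows that the users remain nearly interchangeable in large groups, although the inputs depend on the channel.

**Lemma 3.** Let $W$ be finite-valued and independent of $\mathbf H$. Let $\mathbf X^c$ be a function of $(W,\mathbf H^c)$, and let $\mathbf Y=\mathbf H\mathbf X+\mathbf Z$ as in (1). If $\mathbb E\|\mathbf X\|^2<\infty$, then for $1\le j<j'\le K$,

$$\begin{aligned}I(W;\mathbf Y_{[j']}|\mathbf H)\le{}&\frac{j'+L}{j}I(W;\mathbf Y_{[j]}|\mathbf H)+\frac{j'-j+L}{j}\,\nu\ln(1+4\mathbb E\|\mathbf X\|^2)\\&+\kappa_2(1+\mathbb E\|\mathbf H\|^2).\end{aligned}$$

*Proof:* See Appendix C.

**Theorem 3.** For all $C$ and $\tau\ge1$, and every integer $q$ with $mL+1\le q\le K$,

$$\frac{\mathrm{DoF}}K\le\frac{1+(mL+1)/q}{\eta_{\lfloor K/q\rfloor}}+\frac Lq.\tag{15}$$

*Proof:* Consider reliable codes with rates $R_k$ and $T$ sufficiently large. Define

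$$\Phi(j,i)=I(W;\mathbf Y_{[j],1:T}\mid W_1,\dots,W_i,\mathcal H),\qquad\Gamma=TL\ln P.$$

Given $\mathcal H$, each sample in slot $t$ has second moment at most $(1+\|\mathbf H_t\|^2)(1+\mathbb E\{\|\mathbf X_t\|^2|\mathcal H\})$. The Gaussian entropy bound and Jensen's inequality give

$$0\le\Phi(j,i)\le j\Gamma+\mathcal O(T).\tag{16}$$

For $0\le j<j'$, Fano's inequality gives

$$TL\sum_{k=j+1}^{j'}R_k\le\Phi(j',j)-\Phi(j',j')+\mathcal O(T).\tag{17}$$

Now let $j\ge1$ and $U_t=(W_1,\dots,W_j,\mathbf Y_{[j'],1:t-1},\mathbf H_{1:t-1})$. By causality,

$$\Phi(j',j)=\sum_tI(W;\mathbf Y_{[j'],t}|U_t,\mathbf H_t).$$

Given $U_t$, the channel $\mathbf H_t$ is independent of $W$ and has independent entries with uniformly bounded densities. Also, $\mathbf X_t^c$ is a function of $(W,\mathbf H_t^c)$. So Lemma 3 applies to each term.

We have $I(W;\mathbf Y_{[j],t}|U_t,\mathbf H_t)=h(\mathbf Y_{[j],t}|U_t,\mathbf H_t)-h(\mathbf Z_{[j],t})$. This can only increase when the past outputs of users $j+1,\dots,j'$ are removed from $U_t$, so its sum over $t$ is at most $\Phi(j,j)$. Let $\mu=mL+1$, so that $\nu\le\mu L$. Lemma 3, Jensen's inequality, and the power constraint yield

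$$\Phi(j',j)\le\frac{j'+L}{j}\Phi(j,j)+\frac{j'-j+L}{j}\mu\Gamma+\mathcal O(T).\tag{18}$$

Let $J=\lfloor K/q\rfloor$ and $a_i=\Phi(iq,iq)/(iq)$. Let $\bar R_i$ be the mean rate of users $(i-1)q+1,\dots,iq$. From (16) and (17),

$$TL\bar R_1\le\Gamma-a_1+\mathcal O(T).$$

For $1\le i<J$, we apply (16)–(18) with $j=iq$ and $j'=(i+1)q$, and divide by $j'$:

$$\frac{TL\bar R_{i+1}}{i+1}\le a_i-a_{i+1}+\frac{L\Gamma}{(i+1)q}+\frac{(q+L)\mu\Gamma}{i(i+1)q^2}+\mathcal O(T).$$

Adding these inequalities and using $a_J\ge0$, $\sum_i\frac1{i(i+1)}\le1$, and $\mu\le q$, we get

$$\sum_{i=1}^J\frac{\bar R_i}{i}\le\Big(1+\frac\mu q+\frac Lq\eta_J\Big)\ln P+\mathcal O(1).$$

This holds for every ordering of the users. Averaged over all orderings, the left-hand side is $\eta_J\sum_kR_k/K$, and (15) follows. ∎

**Corollary 2.** Uniformly in $C$, as $K/(mL)\to\infty$,

$$\mathrm{DoF}\le(1+o(1))\frac{K}{\ln(K/(mL))}.$$

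If $mL=K^{o(1)}$ and $N\ge K$, then $\mathrm{DoF}=(1+o(1))K/\ln K$ as $K\to\infty$.

*Proof:* Let $\lambda=\ln\frac K{mL}$ and take $q=\lceil(mL+1)\lambda^2\rceil$ in (15). For large $\lambda$, we have $q\le K$ and $\eta_{\lfloor K/q\rfloor}\ge\lambda-\ln(3\lambda^2)$. This gives the upper bound.

By [2], $K/\eta_K$ DoF are achievable with unit-delayed CSI whenever $N\ge K$ and the channel is stationary, ergodic, and almost surely of full rank. We apply this result to the $L\tau$ interleaved subchannels that each take one symbol from every $\tau$th slot. ∎

### B. The Threshold for Full DoF

The last theorem applies to every slot length.

**Theorem 4.** If $K\le m+1$ and $C\ge2$, then $\mathrm{DoF}=K$. If $K\ge m+2$, then for all $C$, $L$, and $\tau\ge1$,

$$\mathrm{DoF}\le K-\frac{K(K-m-1)}{K+(m+1)N}.\tag{19}$$

*Proof:* The first statement uses local channel inversion, as in [6], [7]. The case $K=1$ is trivial. Otherwise, let APs 1 and 2 use $K-1$ antennas each, and let $\mathbf H_{-k}^c$ be the square channel matrix from AP $c$ to the users other than $k$. AP $c$ precodes the stream of user $k$ with $(-1)^c(\mathbf H_{-k}^c)^{-1}\mathbf 1$, where $\mathbf 1$ is the all-one vector. The stream cancels at the other users and almost surely not at user $k$. To meet the power constraint, an AP stays silent when its precoder norm exceeds a threshold, and the users discard those slots. Letting the threshold grow gives $\mathrm{DoF}=K$.

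For (19), let $S=[m+1]$ and $\epsilon_k=I(W;\mathbf y_{k,1:T}|W_k,\mathcal H)$. By (16) and (17) applied to user $k$ alone,

$$\epsilon_k\le TL(\ln P-R_k)+\mathcal O(T).\tag{20}$$

For each $t$ and each AP $c$, we create $m$ virtual versions of slot $t$. Each keeps the true past and redraws $\mathbf h_{m+1,t}^c$ independently from its law given $\mathbf H_{t-1}$. AP $c$ encodes for the redrawn channel, and fresh noise is added. The other APs' inputs do not change. Let $\mathcal H'$ collect all true and virtual channels, and let $\mathcal Y$ collect all true and virtual outputs of the users in $S$.

The $N+1$ versions of a slot have the same joint law with $W$ and the true past. Expand the entropy of $\mathcal Y$ over slots, versions, and users. In each term of user $k$, keep in the conditioning only $W_k$, $\mathbf y_{k,1:t-1}$, $\mathbf H_{1:t-1}$, and the channel of that version. This gives

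$$I(W;\mathcal Y|W_S,\mathcal H')\le(N+1)\sum_{k\in S}\epsilon_k.\tag{21}$$

Consider one virtual version, with redrawn row $\tilde{\mathbf h}$ and input $\tilde{\mathbf X}^c$, and subtract its outputs from the true ones. Up to noise, users $1,\dots,m$ give $\mathbf H_{[m]}^c(\mathbf X^c-\tilde{\mathbf X}^c)$, and hence $\mathbf X^c-\tilde{\mathbf X}^c$. User $m+1$ gives

$$(\mathbf h_{m+1}^c-\tilde{\mathbf h})\mathbf X^c+\tilde{\mathbf h}(\mathbf X^c-\tilde{\mathbf X}^c),$$

and hence $(\mathbf h_{m+1}^c-\tilde{\mathbf h})\mathbf X^c$. Over the $m$ versions, the vectors $\mathbf h_{m+1}^c-\tilde{\mathbf h}$ are almost surely linearly independent.

A linear function of the slot-$t$ part of $\mathcal Y$ therefore equals $\mathbf X_t$ plus Gaussian noise. Its coefficients are rational functions of nondegenerate Gaussian variables, so they have finite logarithmic moments. Consequently, the outputs of the users outside $S$ add only $\mathcal O(T)$ to the mutual information in (21). Fano's inequality, (20), and (21) give

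$$\sum_{k\notin S}R_k\le(N+1)\sum_{k\in S}(\ln P-R_k)+\mathcal O(1).$$

We add $\sum_{k\in S}R_k$ to both sides and average over all sets $S$ of $m+1$ users. This yields $\mathrm{DoF}\le m+1+N(m+1)(1-\mathrm{DoF}/K)$, which is (19). ∎

## VII. Conclusions

The value of timely local CSI in a hierarchical cooperative network depends on the slot length. With enough APs and long enough slots, linear schemes approach the fraction $\frac{2m}{2m+1}$ of the ideal DoF, and no linear scheme exceeds this by more than $2/3$ of a DoF in total. With $mL=K^{o(1)}$ and at least $K$ antennas, no code improves on delayed CSI alone to first order.

These are high-power limits with exact CSI and no training cost, and the exponential resources in Theorem 1 make that scheme impractical as it stands. Two questions remain open: whether nonlinear codes can exceed (11), and whether a constant fraction of $K$ is achievable with fixed $m$ and subexponential $C$ and $L$.

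## Appendix A: Proof of Lemma 1

Fix $t$ and $c$. Condition on $\mathbf H_{1:t-1}$ and on $\mathbf H_t^{c'}$ for all $c'\ne c$. Since $\tau\ge1$, this fixes the spaces $\mathcal K_{k,t-1}$ and the maps $F_k=\sum_{c'\ne c}\mathbf h_{k,t}^{c'}V_t^{c'}$. The conditional law of $\mathbf H_t^c$ has a density.

Consider all pairs $(\mathbf H,V)$, where $\mathbf H\in\mathbb C^{K\times m}$ has rows $\mathbf h_k$ and $V:\Omega\to\mathbb C^{m\times L}$ is real-linear. Classify them by the ranks of the $K$ maps

$$B_k=(F_k+\mathbf h_kV)\big|_{\mathcal K_{k,t-1}}.$$

This gives finitely many semialgebraic sets. Every semialgebraic set is a finite union of smooth submanifolds [13, Prop. 2.9.10]. On each of these manifolds, the critical values of the projection $(\mathbf H,V)\mapsto\mathbf H$ form a Lebesgue null set, by Sard's theorem.

Almost surely, therefore, $(\mathbf H_t^c,V_t^c)$ is a regular point of the projection on a manifold that contains it. For any prescribed $\dot{\mathbf h}_1,\dots,\dot{\mathbf h}_K$, that manifold contains a smooth curve through this point at $\theta=0$ with these channel derivatives. Let $\dot V$ be the derivative of $V$ along the curve. Each $B_k(\theta)$ has constant rank.

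Let $\omega\in\mathcal K_{k,t}=\ker B_k(0)$, and choose $\omega_1,\dots,\omega_p$ whose images under $B_k(0)$ form a basis of $\mathcal I_{k,t}$. If $B_k'(0)\omega\notin\mathcal I_{k,t}$, then

$$B_k(\theta)\omega_1,\ \dots,\ B_k(\theta)\omega_p,\ B_k(\theta)\omega/\theta$$

are linearly independent for small $\theta\ne0$. This contradicts the constant rank. Hence $B_k'(0)\omega\in\mathcal I_{k,t}$, which is (10).

The conclusion of the lemma is a semialgebraic condition on the channels and precoders, so it defines a measurable event. Removing the conditioning and intersecting over $t$ and $c$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

We first reduce to $\ell=\min\{C,L\}$ APs. For $Q\subseteq[C]$, let $\mathbf D_Q$ stack the matrices $\mathbf D^c$, $c\in Q$. The number $\det(\mathbf I+\mathbf D^H\mathbf D)$ is the sum of all principal minors of $\mathbf D\mathbf D^H$, including the empty minor $1$. These minors are nonnegative. Those of order above $L$ vanish, and each remaining one involves at most $\ell$ APs. Therefore,

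$$\det(\mathbf I+\mathbf D^H\mathbf D)^j\le\binom C\ell^j\sum_{|Q|=\ell}\det(\mathbf I+\mathbf D_Q^H\mathbf D_Q)^j.$$

It suffices to prove (14) with $\mathbf D_Q$ in the determinant, for one fixed $Q$.

Write $\mathbf H_{[j]}\mathbf D=\mathbf A\mathbf D_Q+\mathbf M$, where $\mathbf A\in\mathbb C^{j\times m\ell}$ holds the channels from the APs in $Q$. The matrix $\mathbf M$ depends only on the other APs' channels, so it is independent of $\mathbf A$.

Round $\mathbf D_Q$ to a point $\hat{\mathbf D}$ of a fixed lattice $\Lambda\subset\mathbb C^{m\ell\times L}$, fine enough that $\|\mathbf D_Q-\hat{\mathbf D}\|^2\le\frac12$. Then

$$\mathbf I+\mathbf D_Q^H\mathbf D_Q\preceq2(\mathbf I+\hat{\mathbf D}^H\hat{\mathbf D}),\qquad1+\|\hat{\mathbf D}\|^2\le2(1+\|\mathbf D\|^2),$$

$$\tfrac12\|\mathbf A\hat{\mathbf D}+\mathbf M\|^2+\tfrac12\|\mathbf A\|^2\le\|\mathbf H_{[j]}\mathbf D\|^2+\|\mathbf H_{[j]}\|^2.$$

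We bound the term of the random point $\hat{\mathbf D}$ by the sum over all lattice points. The expectation is then at most

$$2^{jL+\nu}\sum_{\hat{\mathbf D}\in\Lambda}\frac{\det(\mathbf I+\hat{\mathbf D}^H\hat{\mathbf D})^j}{(1+\|\hat{\mathbf D}\|^2)^\nu}\,\mathbb E\Big\{e^{-\frac12\|\mathbf A\hat{\mathbf D}+\mathbf M\|^2-\frac12\|\mathbf A\|^2}\Big\}.$$

Given $\mathbf M$, the density of $\mathbf A$ is at most $f^{jm\ell}$. Completing the square in $\mathbf A$ bounds the last expectation by $(2\pi f)^{jm\ell}\det(\mathbf I+\hat{\mathbf D}\hat{\mathbf D}^H)^{-j}$, so the determinants cancel. The remaining sum $\sum_\Lambda(1+\|\hat{\mathbf D}\|^2)^{-\nu}$ converges, since $\Lambda$ has real rank $2m\ell L<2\nu$. ∎

## Appendix C: Proof of Lemma 3

Draw $W'$ from the posterior law of $W$ given $(\mathbf Y_{[j]},\mathbf H)$, conditionally independently of everything else. Then $(W',\mathbf Y_{[j]},\mathbf H)$ has the same law as $(W,\mathbf Y_{[j]},\mathbf H)$. Let $\mathbf X'$ be the input for $(W',\mathbf H)$, and set

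$$\mathbf D=\mathbf X-\mathbf X',\qquad v=\mathbb E\ln\det(\mathbf I+\mathbf D^H\mathbf D).$$

Both $\mathbf Y_{[j]}-\mathbf H_{[j]}\mathbf X$ and $\mathbf Y_{[j]}-\mathbf H_{[j]}\mathbf X'$ have the law of the noise. Hence $\mathbb E\|\mathbf H_{[j]}\mathbf D\|^2\le4jL$. Similarly, $\mathbb E\|\mathbf D\|^2\le4\mathbb E\|\mathbf X\|^2$.

We first bound $v$. Let $\mathsf P$ be the law of $(W,W',\mathbf H)$, and let $\mathsf Q$ be the product of its three marginals. Since $W$ is independent of $\mathbf H$, data processing gives

$$D_{\rm KL}(\mathsf P\|\mathsf Q)=I(W';W,\mathbf H)\le I(W';\mathbf Y_{[j]},\mathbf H)=I(W;\mathbf Y_{[j]}|\mathbf H).$$

Let $\psi$ be the logarithm of the expression inside the expectation in (14). Under $\mathsf Q$, Lemma 2 applies for each value of $(W,W')$, so $\mathbb E_{\mathsf Q}e^\psi\le\kappa_1$. The Donsker–Varadhan inequality $\mathbb E_{\mathsf P}\psi\le D_{\rm KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^\psi$ and Jensen's inequality give

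$$jv\le I(W;\mathbf Y_{[j]}|\mathbf H)+\nu\ln(1+4\mathbb E\|\mathbf X\|^2)+4jL+\mathbb E\|\mathbf H\|^2+\ln\kappa_1.\tag{22}$$

We next show that $v$ controls what further users can learn. Let $p=j'-j$, and let the subscript $+$ select rows $j+1,\dots,j'$. Put

$$\boldsymbol\Delta=\mathbf Y_+-\mathbf H_+\mathbf X'=\mathbf H_+\mathbf D+\mathbf Z_+.$$

By the conditional independence of $W'$,

$$I(W;\mathbf Y_+|\mathbf Y_{[j]},\mathbf H)=h(\mathbf Y_+|\mathbf Y_{[j]},\mathbf H,W')-h(\mathbf Z_+)\le h(\boldsymbol\Delta)-h(\mathbf Z_+).\tag{23}$$

For $\boldsymbol\Sigma\succ0$ and row vectors $\boldsymbol\delta\in\mathbb C^{1\times L}$, a change of variables gives

$$\int\det(\boldsymbol\Sigma+\boldsymbol\delta^H\boldsymbol\delta)^{-\gamma}d\boldsymbol\delta=\det(\boldsymbol\Sigma)^{1-\gamma}\int(1+\|\boldsymbol\delta\|^2)^{-\gamma}d\boldsymbol\delta,$$

which is finite for $\gamma>L$. Applying this to one row at a time shows that $\det(\mathbf I+\boldsymbol\Delta^H\boldsymbol\Delta)^{-(p+L)}$ has a finite integral $\zeta$ over $\mathbb C^{p\times L}$. Entropy is at most cross-entropy with the corresponding density, so

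$$h(\boldsymbol\Delta)\le(p+L)\,\mathbb E\ln\det(\mathbf I+\boldsymbol\Delta^H\boldsymbol\Delta)+\ln\zeta.$$

Moreover, $\mathbf I+\boldsymbol\Delta^H\boldsymbol\Delta\preceq(1+2\|\mathbf H\|^2+2\|\mathbf Z_+\|^2)(\mathbf I+\mathbf D^H\mathbf D)$. Hence

$$h(\boldsymbol\Delta)\le(p+L)v+2L(p+L)(\mathbb E\|\mathbf H\|^2+pL)+\ln\zeta.\tag{24}$$

Substituting (22) and (24) into (23), and adding $I(W;\mathbf Y_{[j]}|\mathbf H)$ to both sides, proves the lemma. ∎
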